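# $k$-Nearest Neighbour Estimation of Inverse-Density-Weighted Expectations: Counterexamples and a Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Chu and Jacho-Chávez (2012) asserts $\sqrt T$-asymptotic normality of a $k$-nearest neighbour estimator with time series data. This paper shows that the theorem is false as stated, whichever sequence $k$ is used, so it cannot be proved at full strength. A corrected version is then given a short proof. It assumes strong mixing with a matching moment condition, a positive differentiable density with regular tails, a regression-to-density ratio of bounded variation, and $\sqrt T\log^2T\ll k=O(T^\kappa)$ with $\kappa<1$. The normal limit is the one originally claimed, but about an explicit deterministic centre. The original centring is recovered under further smoothness, tail and undersmoothing conditions.

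*JEL codes:* C14, C22
*Keywords:* Nearest neighbours, strong mixing, 2-variation.

## 1 Introduction

Let $\{Y_t,X_t\}_{t=1}^T$ be a stationary sample in which the scalar $X_t$ has an unknown density $f>0$, and let $g(x)=E[Y_0|X_0=x]$. The object of interest is

$$\theta_0=\int_{\mathbb R} g(x)\,dx=E\left[\frac{Y_0}{f(X_0)}\right].\tag{1.1}$$

Replacing $f$ by its $k$-nearest neighbour ($k$-NN) estimate gives

$$\hat\theta_k=\frac2k\sum_{t=1}^TY_tR_T(X_t,k),\tag{1.2}$$

where $R_T(X_t,k)$ is the distance from $X_t$ to the $k$-th closest of the other observations. Theorem 2 of Chu and Jacho-Chávez (2012), henceforth CJ, claims under moment and mixing conditions that

$$\sqrt T(\hat\theta_k-\theta_0)\Rightarrow N(0,\sigma^2),\qquad \sigma^2=E[W_0^2]+2\sum_{t\ge1}E[W_0W_t],\tag{1.3}$$

with $W_t=\{Y_t-g(X_t)\}/f(X_t)$. All references to CJ's wording and numbering are to the manuscript version.

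Those conditions do not imply (1.3), as Theorems 1 and 3(a) below show. This paper therefore falls short of reproving the original statement. It proves a corrected one, Theorem 2, which adds some hypotheses and removes others.

CJ's argument passes through a limit theorem for concomitants of order statistics, as does the multivariate sequel by Chu, Huynh and Jacho-Chávez (2013). It uses Gâteaux expansions, a martingale approximation and high-order moment bounds. The proof here needs none of these. It rests on the fact that the $k$-NN radius $R(x)$ is 1-Lipschitz, so the endpoints $x\pm R(x)$ are monotone in $x$. A monotone change of variable cannot increase the 2-variation of a function. One second-moment inequality therefore controls every random remainder.

For independent data, (1.1) is estimated by spacings in Lewbel and Schennach (2007), by $k$-NN in Jacho-Chávez (2008), and by Voronoi cells in Holzmann and Meister (2024), who also give lower bounds. The cancellation in Steps 4 and 5 below is the $k$-NN counterpart of one found for kernels by Delyon and Portier (2016) and, for Markov chains, by Azaïs, Delyon and Portier (2018). Gao, Hou and Lin (2026) study the radius at a fixed point under mixing. The use of variation norms follows Young (1936) and Dudley (1994), and Lemma 1 adapts the dyadic and random-sign argument of Rio (2017, Chapter 7).

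Section 2 states the results and Section 3 lists what is left open. The proofs are in the appendices.

## 2 Main Results

### 2.1 Basic Notations

Write $F$ for the distribution function of $X_0$, $F_T$ for its empirical version, $\|\cdot\|_p$ for the $L_p$-norm, and $TV$ for total variation. Let $\alpha(t)$ be the strong mixing coefficient of $\{Y_t,X_t\}$. Put

$$m=\min(F,1-F),\qquad h=g/f,\qquad \delta=k/T.$$

The population radius $r(x)$ solves $F(x+r)-F(x-r)=\delta$. The population counterpart of (1.2) is

$$\theta_T=E\left[Y_0\frac{2r(X_0)}{\delta}\right]=\int h\,\frac{2rf}{\delta}\,dF.\tag{2.1}$$

CJ also allow a smooth weight $J$ on $[0,1]$ with $\int J=1$ and $\int J^2\le1$. These conditions give $\int(J-1)^2\le0$, so $J\equiv1$ and (1.2) loses no generality.

### 2.2 Failure of the Original Statement

CJ take a strictly stationary ergodic process with a bounded continuous joint density. Their support condition is read here as $f>0$ on $\mathbb R$, in line with their footnote 4. Their remaining hypotheses are as follows.

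- (A\*1) The mean of $Y_t$ given $\{X_s\}_{s\le t}$, or given $\{X_s\}_{s\ge t}$, is $g(X_t)$.
- (A\*2) $E[g(X_0)^2]$, $E[h'(X_0)^2]$ and certain moments of $Y_0$, $Y_0-g(X_0)$ and $W_0$ are finite. A last condition involves only $J$ and the uniform variable $F(X_0)$, and holds when its free exponent is near $1/2$.
- (A\*3) The mixing coefficient $\alpha_X$ of $\{X_t\}$ and a conditional coefficient $\alpha^*$ satisfy summability conditions. Both vanish for i.i.d. data.
- (A\*4) $k=O(T^{(\ell-1)/(2\ell)})$ for an integer $\ell>1$.

CJ's footnote 8 and display (A-16) indicate that $k\asymp T^{(\ell+1)/(2\ell)}$ is intended in (A\*4). The first result refutes (1.3) under either reading.

**Theorem 1** *Let $\tilde\theta$ be any sequence of estimators, for example (1.2) with any sequence $k$. There is an i.i.d. model with a bounded continuous joint density and $f>0$, satisfying (A\*1)–(A\*3), in which $\sqrt T(\tilde\theta-\theta_0)$ is not bounded in probability.*

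### 2.3 Asymptotic Normality of the $k$-NN Estimator

**Assumption B:**

- **(B1) Mixing and Moments:** $\{Y_t,X_t\}$ is strictly stationary. For some $q>p>2$, $\|W_0\|_q<\infty$ and $\sum_t\alpha(t)^{1-2/p}<\infty$.
- **(B2) Density:** $f$ is positive, continuously differentiable, and monotone near each of $\pm\infty$. For a constant $A$, $|f'|\le Af^2/m$.
- **(B3) Regression Function:** $TV(h)<\infty$.
- **(B4) Smoothing Parameter:** $k/(\sqrt T\log^2T)\to\infty$ and $k=O(T^\kappa)$ for some $\kappa<1$.

Assumption (B2) is a form of the tail condition of Csörgő and Révész (1978). Assumption (B4) contains all the rates $k\asymp T^{(\ell+1)/(2\ell)}$. Neither (B2) nor (B3) follows from CJ's hypotheses. On the other hand, (A\*1) is not needed, so $Y_t$ may depend on lagged regressors. The function $h$ may jump, ties are allowed, and no joint density is required.

**Theorem 2** *Under Assumption B,*

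$$\hat\theta_k-\theta_T=\frac1T\sum_{t=1}^TW_t+o_p(T^{-1/2}),\qquad \sqrt T(\hat\theta_k-\theta_T)\Rightarrow N(0,\sigma^2).$$

*In particular, under Assumption B, (1.3) holds if and only if $\sqrt T(\theta_T-\theta_0)\to0$.*

**Corollary 1** *Let Assumption B hold. Suppose that $f$ is twice continuously differentiable and that, for some $\gamma\in(0,1]$,*

$$|f''|\le Af^3/m^2,\qquad |h|\le Am^\gamma.\tag{2.2}$$

*If $\kappa<1-1/(2+2\gamma)$, then (1.3) holds. This includes $k\asymp T^{(\ell+1)/(2\ell)}$ whenever $\ell>1+1/\gamma$.*

The normal, logistic and Student densities satisfy all these conditions on $f$. When $Y_t$ vanishes for $X_t$ outside a bounded set, one can take $\gamma=1$, so any $\kappa<3/4$ is allowed.

The next result shows that the decay condition on $h$ and the lower bound on $k$ cannot simply be removed. Part (a) is a second, explicit counterexample to CJ's theorem at the intended rates.

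**Theorem 3**

*(a) Let $X_t$ be i.i.d. standard logistic and $Y_t=f(X_t)(1+\epsilon_t)$, with $\epsilon_t$ i.i.d. $N(0,1)$ and independent of $\{X_t\}$. The joint density is bounded and continuous, and (A\*1)–(A\*3) and (B1)–(B3) hold. Yet $\sqrt T(\hat\theta_k-\theta_0)\to-\infty$ in probability for every $k$ satisfying (B4).*

*(b) There is a geometrically mixing model satisfying (B1)–(B3) and (2.2) in which, for every sequence of even $k=o(\sqrt T)$, at least one of $\hat\theta_k$ and $\hat\theta_{k+1}$ is not $\sqrt T$-consistent for $\theta_0$.*

**Remark 1** One gap in CJ's proof is in its Step 4. There $\sqrt T\mathcal L_{T;3b}\to0$ is inferred from (A-11), a consistency statement with no rate. Under Assumption B, Theorem 2 with $Y_t=g(X_t)$ gives instead $\mathcal L_{T;3b}=\theta_T-T^{-1}\sum_th(X_t)+o_p(T^{-1/2})$.

**Remark 2** CJ's coefficient is $\alpha^*(t)=\sup|P(G\cap G'|H\cap H')-P(G|H)P(G'|H')|$. Here $G,H$ are events in the past of $Y,X$ respectively, and $G',H'$ are events in their futures from time $t$. One has $\alpha\le\alpha^*+\alpha_X$.

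Indeed, approximate a joint past event by $D=\bigcup_i(G_i\cap H_i)$ with $\{H_i\}$ a finite partition, and put $U=\sum_iP(G_i|H_i)1_{H_i}$. Define $D',U'$ likewise for the future. Then $EU=P(D)$, $EU'=P(D')$, $|P(D\cap D')-E[UU']|\le\alpha^*$ and $|\mathrm{cov}(U,U')|\le\alpha_X$.

Thus (A\*3) already implies joint strong mixing. What (B1) adds is the usual link between the mixing and moment exponents.

## 3 Summary and Extensions

The limit (1.3) does not follow from CJ's assumptions. Under Assumption B it holds with $\theta_T$ in place of $\theta_0$, and Corollary 1 gives conditions for restoring $\theta_0$. No claim is made that (B2), (B3) or the logarithms in (B4) are minimal. The range $k=o(\sqrt T)$ is not covered. By Theorem 3(b), a theorem for that whole range must assume more about the dependence than a mixing rate. The proof uses the ordering of the line and does not treat vector regressors.

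## Appendix A: Main Proofs

Throughout, $T$ is large and $C$ denotes deterministic constants that do not depend on $T$.

**Proof of Theorem 1:** The argument is the familiar randomization over infinitely many bits; see Devroye, Györfi and Lugosi (1996, Chapter 7).

Let $X_t$ be i.i.d. standard Cauchy, and let $\epsilon_t$ be i.i.d. $N(0,1)$ and independent of $\{X_t\}$. Fix a smooth $\phi\ge0$, not identically zero, with compact support in $(1,2)$. For $\beta\in\{0,1\}^{\mathbb N}$ put

$$h_\beta(x)=\sum_{j\ge1}\beta_j2^jj^{-2}\phi(2^{-j}x),\qquad Y_t=f(X_t)\{h_\beta(X_t)+\epsilon_t\}.$$

Both $h_\beta'$ and $g=fh_\beta$ are bounded, and $W_t=\epsilon_t$. The joint density is the standard normal density evaluated at $\{y-g(x)\}/f(x)$, which is bounded and continuous. All the hypotheses therefore hold. Moreover,

$$\theta_0(\beta)=\sum_j\beta_jd_j,\qquad d_j=j^{-2}\int\phi(y)\,4^jf(2^jy)\,dy\asymp j^{-2}.$$

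Take $T=2^j$ and let $\rho_j(\beta)=P_\beta(|\tilde\theta-\theta_0(\beta)|\ge d_j/2)$. The interval $(2^j,2^{j+1})$ has probability below $2^{-j-1}$, so with probability at least $1/2$ it contains no observation. On that event, flipping $\beta_j$ leaves the data unchanged but moves $\theta_0$ by $d_j$. The two corresponding values of $\rho_j$ thus sum to at least $1/2$.

If the bits are independent fair coin tosses, it follows that $E\rho_j(\beta)\ge1/4$ for all $j$. By dominated convergence, $\rho_j(\beta)\not\to0$ for some $\beta$. Since $2^{j/2}d_j\to\infty$, this $\beta$ gives the required model. ∎

**Proof of Theorem 2:** For a function $u$ on $\mathbb R$, define the 2-variation norm

$$\|u\|_*=\sup|u|+\sup_{x_0<\dots<x_n}\Big(\sum_i|u(x_i)-u(x_{i-1})|^2\Big)^{1/2}.$$

It is lower semicontinuous under pointwise limits and does not increase under a nondecreasing change of variable. Extending a function on an interval by zero multiplies the norm by at most 3.

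For $V_t$ a measurable function of $(Y_t,X_t)$, and a possibly random $u$, put

$$\nu_V(u)=\frac1T\sum_{t=1}^TV_tu(X_t)-\int u(x)E[V_0|X_0=x]\,dF(x).$$

Lemma 1 in Appendix B supplies a random variable $S(V)$ such that

$$|\nu_V(u)|\le S(V)\|u\|_*\ \text{ for all }u,\qquad ES(V)\le C\|V_0\|_p\frac{\log T}{\sqrt T}.\tag{A-1}$$

Let $\lambda=\min(1,\delta/m)$, and note that $\int\lambda\,dF\le C\delta\log T$. Call a random function *negligible* if, with probability tending to one, it equals $v+e$ with

$$\|v\|_*=o_p(1/\log T),\qquad |e|\le C\lambda,\qquad TV(e)\le C\log T.$$

Lemma 2 shows that $\nu_V(u)=o_p(T^{-1/2})$ when $u$ is negligible and $\|V_0\|_q<\infty$.

**Step 1: The mass of a ball.** Let $R(x)$ be the infimum of the $s\ge0$ for which $[x-s,x+s]$ has empirical mass greater than $\delta$. Then $R(X_t)=R_T(X_t,k)$. The function $R$ is 1-Lipschitz, so $x\pm R(x)$ are nondecreasing. Put

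$$\pi(x)=F(x+R(x))-F(x-R(x)),\qquad \xi=F_T-F.$$

To remove atoms, convolve $F_T$, $F$ and $\xi$ with the uniform law on $[-\eta,\eta]$, marking the results by a subscript $\eta$. Define $R_\eta$ from the smoothed empirical law. It is 1-Lipschitz and within $\eta$ of $R$, and its balls have smoothed empirical mass exactly $\delta$. Hence

$$F_\eta(x+R_\eta)-F_\eta(x-R_\eta)-\delta=\xi_\eta(x-R_\eta)-\xi_\eta(x+R_\eta).$$

By monotonicity, the right side has norm at most $2\|\xi_\eta\|_*\le2\|\xi\|_*$. Letting $\eta\to0$ and using Lemma 1 and (B4),

$$\|\pi/\delta-1\|_*\le2\|\xi\|_*/\delta=O_p(\sqrt T\log T/k)=o_p(1/\log T).\tag{A-2}$$

From now on work on the event $\sup|\pi/\delta-1|\le1/2$, whose probability tends to one. On it $R>0$, and the balls about $x$ with radii $R(x)$ and $r(x)$ lie in the deterministic interval

$$N(x)=\{y:|F(y)-F(x)|\le2\delta\}.$$

**Step 2: The density on a ball.** Split the line into the middle interval $M=\{m\ge4\delta\}$ and two tails. On the tails $\lambda\ge1/4$.

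For $x\in M$ one has $m\ge m(x)/2$ on $N(x)$. Integrating $|(\log f)'|\le Af/m$ gives

$$|\log\{f(y)/f(x)\}|\le4A\lambda(x)\le A,\qquad x\in M,\ y\in N(x).\tag{A-3}$$

For $x$ in a tail, $f$ is monotone on $N(x)$, so $f\ge f(x)$ on one side of $x$ within $N(x)$. In both cases $f\ge e^{-A}f(x)$ on half of each ball. Therefore

$$Rf\le C\delta,\qquad rf\le C\delta.\tag{A-4}$$

Define the errors made by treating $f$ as constant on the two halves of the ball:

$$\delta e_\pm(x)=\pm\{F(x\pm R(x))-F(x)\}-R(x)f(x).$$

By (A-3) and (A-4), $|e_\pm|\le C\lambda$. These functions are locally Lipschitz, and almost everywhere

$$\delta e_\pm'=\pm\{f(x\pm R)-f(x)\}(1\pm R')-Rf'.$$

On $M$ this gives $|e_\pm'|\le Cf/m$, whose integral over $M$ is at most $C\log T$.

On the right tail $(x_1,\infty)$, the monotone functions $F(x)$ and $F(x\pm R(x))$ vary by at most $6\delta$. Since $f$ decreases there and $|R'|\le1$, integration by parts bounds the variation of $Rf$ by

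$$\int_{x_1}^\infty(f+R|f'|)\,dx\le R(x_1)f(x_1)+2\int_{x_1}^\infty f\,dx\le C\delta.$$

The left tail is symmetric. Thus

$$|e_\pm|\le C\lambda,\qquad TV(e_\pm)\le C\log T.\tag{A-5}$$

**Step 3: From a sum to an integral.** Put $\omega=2Rf/\delta=\pi/\delta-e_+-e_-$. By (A-2) and (A-5), $\omega-1$ is negligible. The variable $Z_t=Y_t/f(X_t)=W_t+h(X_t)$ is in $L_q$ because $h$ is bounded. Lemma 2 gives

$$\hat\theta_k=\frac1T\sum_tZ_t\,\omega(X_t)=\nu_Z(1)+\int h\omega\,dF+o_p(T^{-1/2}).\tag{A-6}$$

It remains to prove

$$\theta_T-\int h\omega\,dF=\nu_{h(X)}(1)+o_p(T^{-1/2}).\tag{A-7}$$

By (2.1) this claim is linear in $h$. As $h$ is a difference of nonnegative functions of bounded variation, assume $h\ge0$.

**Step 4: Exchanging centre and neighbour.** By the mean value theorem,

$$\delta-\pi=(r-R)\{f(x+s)+f(x-s)\}$$

for some $s$ between $r$ and $R$. The ratio $2f(x)/\{f(x+s)+f(x-s)\}$ is $1+O(\lambda(x))$. On $M$ this follows from (A-3), and on the tails the ratio lies in $(0,2]$. Hence

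$$\theta_T-\int h\omega\,dF=\frac1\delta\int h\,(\delta-\pi)\{1+O(\lambda)\}\,dF.\tag{A-8}$$

Let $B^\circ(x)$ and $\bar B(x)$ be the open and closed balls of radius $R(x)$ about $x$. Their empirical masses are respectively at most and at least $\delta$, so

$$\nu_1(1_{B^\circ(x)})\le\delta-\pi(x)\le\nu_1(1_{\bar B(x)}).\tag{A-9}$$

Apply (A-1) with $V_t=1_{N(x)}(X_t)$, and write $S_x$ for the resulting $S(V)$. Then $ES_x\le C\delta^{1/p}\log T/\sqrt T$. For either ball $B(x)$,

$$|\nu_1(1_{B(x)})|\le CS_x,\qquad |\nu_1(h1_{B(x)})-h(x)\nu_1(1_{B(x)})|\le CS_x\,TV(h;N(x)).$$

Also $\int TV(h;N(x))\,dF(x)\le4\delta\,TV(h)$. Consequently

$$E\left[\frac1\delta\int S_x\{\lambda(x)+TV(h;N(x))\}\,dF(x)\right]\le C\frac{\delta^{1/p}\log^2T}{\sqrt T}=o(T^{-1/2}).$$

So, at a cost of $o_p(T^{-1/2})$, one may drop $O(\lambda)$ from (A-8), insert (A-9), and move $h$ inside $\nu_1$. Up to that error, (A-8) lies between the open-ball and closed-ball values of

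$$\frac1\delta\int\nu_1(h1_{B(x)})\,dF(x)=\nu_{h(X)}(K),\qquad K(y)=\frac1\delta\int1_{B(x)}(y)\,dF(x).$$

The first equality is Fubini's theorem.

**Step 5: The function $K-1$ is negligible.** Fix either type of ball. Since $x\pm R(x)$ are nondecreasing, $\{x:y\in B(x)\}$ is an interval whose endpoints $a(y)\le b(y)$ are nondecreasing in $y$. It contains $y$ and lies in $N(y)$. Thus $K=\{F(b)-F(a)\}/\delta\le4$, and $K$ has variation at most 12 on each tail.

For $y\in M$ the endpoints are finite, and continuity gives $a+R(a)=y=b-R(b)$. So $[a,y]$ is the right half of the ball about $a$, and $[y,b]$ is the left half of the ball about $b$. By the definition of $e_\pm$,

$$K=\tfrac12\{\omega(a)+\omega(b)\}+e_+(a)+e_-(b)\quad\text{on }M.$$

The maps $a,b$ are monotone, and $\lambda(a),\lambda(b)\le2\lambda(y)$ on $M$. Hence (A-2), (A-5) and the tail bounds just noted show that $K-1$ is negligible. Lemma 2 gives $\nu_{h(X)}(K)=\nu_{h(X)}(1)+o_p(T^{-1/2})$, which proves (A-7).

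Combining (A-6) and (A-7),

$$\hat\theta_k-\theta_T=\nu_Z(1)-\nu_{h(X)}(1)+o_p(T^{-1/2})=\frac1T\sum_tW_t+o_p(T^{-1/2}).$$

The normal limit follows from Lemma 3(b). ∎

**Proof of Corollary 1:** For $x\in M$, Taylor's formula, (2.2), (A-3) and (A-4) give

$$|\delta-2rf|\le\tfrac13r^3\sup_{N(x)}|f''|\le C\delta^3/m^2.$$

Using (A-4) on the tails, $|2rf/\delta-1|\le C\lambda^2$ everywhere. Since $m^\gamma\lambda^2\le\delta^\gamma\lambda$,

$$|\theta_T-\theta_0|\le C\delta^{1+\gamma}\log T.$$

This is $o(T^{-1/2})$ because $(1-\kappa)(1+\gamma)>1/2$. ∎

**Proof of Theorem 3:** (a) Here $h\equiv1$, $W_t=\epsilon_t$ and $\theta_0=1$. CJ's hypotheses are checked as in Theorem 1, and (B2) follows from $f=F(1-F)$.

For the logistic law, $1/(2f)=1+\cosh x$ and $\delta=\sinh r/(\cosh x+\cosh r)$. Hence $\delta/(2f)=\{1-\delta\tanh(r/2)\}\sinh r$, and for $\delta\le1/2$,

$$\frac{2rf}{\delta}\le\frac r{\sinh r}+2\delta\tanh(r/2).$$

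The last term has $dF$-integral $o(\delta)$, since $r\to0$ pointwise. The set $\{m\le\delta\}$ has probability $2\delta$. On it $f\le\delta$, so $\sinh r\ge1/2$ and $r/\sinh r\le1-c$ for an absolute constant $c>0$. Elsewhere $r/\sinh r\le1$.

Therefore $\theta_T\le1-2c\delta+o(\delta)$. As $\sqrt T\delta\to\infty$, Theorem 2 gives the claim.

(b) Let $s_t$ be the stationary Markov chain on $\{0,1,2\}$ that always moves from 1 to 2, and otherwise moves to 0 or 1 with probabilities $2/3$ and $1/3$. Its stationary law is $(1/2,1/4,1/4)$. Let $\zeta_t$ be i.i.d. standard logistic, independent of the chain. Set $X_t=-|\zeta_t|$, $|\zeta_t|$ or $|\zeta_{t-1}|$ according as $s_t=0$, 1 or 2, and put $Y_t=1_{[1,2]}(X_t)$.

This process is geometrically mixing with logistic marginal. Conditions (B1)–(B3) and (2.2) hold, and $\theta_0=1$.

With probability at least $1/2$, $s_1\ne2$ and $s_T\ne1$. Every positive sample value then occurs exactly twice. Each $X_t\in[1,2]$ therefore has an odd number of other observations within any distance less than 1. With probability tending to one, $(1,2)$ contains more than $k+1$ observations, so $R_T(X_t,k+1)<1$ for all these $t$.

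For even $k$ it follows that $R_T(X_t,k)=R_T(X_t,k+1)$ for these $t$. Hence, with probability at least $1/2-o(1)$,

$$\sqrt T(\hat\theta_k-\hat\theta_{k+1})=(\sqrt T/k)\,\hat\theta_{k+1}.$$

If both estimators were $\sqrt T$-consistent, the left side would be bounded in probability while the right side diverged. ∎

## Appendix B: Auxiliary Results

**Lemma 1** *Let (B1) hold and $\|V_0\|_p<\infty$. There is a random variable $S(V)$ satisfying (A-1), with $C$ independent of $V$. Moreover, $\|F_T-F\|_*\le5S(1)$.*

**Proof.** By Lemma 3(a), $E[\nu_V(u)^2]\le C\|V_0\|_p^2/T$ for deterministic $u$ with $|u|\le1$. Let $\mathcal D_j$ be the partition of $\mathbb R$ into $2^j$ intervals of equal probability, and put

$$Q_j(V)=\Big(\sum_{I\in\mathcal D_j}\nu_V(1_I)^2\Big)^{1/2}.$$

Taking $u=\sum_{I\in\mathcal D_j}\pm1_I$ and averaging over all choices of signs gives $E[Q_j(V)^2]\le C\|V_0\|_p^2/T$.

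Now let $\|u\|_*\le1$, and choose $n$ with $T\le2^n<2T$. Fix a point $x_I$ in each interval and let $u_j=\sum_{I\in\mathcal D_j}u(x_I)1_I$. Then $|\nu_V(u_0)|\le Q_0(V)$.

Each coefficient of $u_j-u_{j-1}$ is an increment of $u$ within a parent interval. Their squares sum to at most 1 over left children and at most 1 over right children. By Cauchy–Schwarz, $|\nu_V(u_j-u_{j-1})|\le\sqrt2\,Q_j(V)$.

The oscillations $o_I$ of $u$ on the intervals of $\mathcal D_n$ satisfy $\sum o_I^2\le1$. Also $\sum_I(E[|V_0|1_I(X_0)])^2\le2^{-n}\|V_0\|_2^2$. Hence

$$|\nu_V(u-u_n)|\le\sum_{I\in\mathcal D_n}o_I\{\nu_{|V|}(1_I)+2E[|V_0|1_I(X_0)]\}\le Q_n(|V|)+\frac{2\|V_0\|_2}{\sqrt T}.$$

So (A-1) holds with

$$S(V)=\sqrt2\sum_{j=0}^nQ_j(V)+Q_n(|V|)+\frac{2\|V_0\|_2}{\sqrt T}.$$

For the last claim, let $c_i$ be the increments of $\xi=F_T-F$ along $x_0<x_1<\cdots$, and take $u=\sum_ic_i1_{(x_{i-1},x_i]}$. Then $\nu_1(u)=\sum c_i^2$ and $\|u\|_*\le3(\sum c_i^2)^{1/2}$, so $(\sum c_i^2)^{1/2}\le3S(1)$. Indicators of half-lines give $\sup|\xi|\le2S(1)$. ∎

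**Lemma 2** *Let (B1) and (B4) hold, and fix $V$ with $\|V_0\|_q<\infty$. If $u$ is negligible, then $\nu_V(u)=o_p(T^{-1/2})$.*

**Proof.** Write $u=v+e$ as in the definition. The bound for $v$ is immediate from (A-1). For $e$, let $G=\{m\ge\sqrt\delta\}$ and $V_t'=V_t1_{G^c}(X_t)$, so that

$$\nu_V(e)=\nu_V(e1_G)+\nu_{V'}(e).$$

Every function $w$ satisfies $\|w\|_*\le\sup|w|+\{2\sup|w|\,TV(w)\}^{1/2}$. Thus $\|e1_G\|_*\le C\delta^{1/4}\sqrt{\log T}$ and $\|e\|_*\le C\sqrt{\log T}$. Hölder's inequality gives $\|V_0'\|_p\le\|V_0\|_q(2\sqrt\delta)^{1/p-1/q}$.

By (A-1), both terms are $O_p(\delta^c\log^{3/2}T/\sqrt T)$ for some $c>0$. This suffices because $\delta=O(T^{\kappa-1})$. ∎

The only results on dependent data used without proof are the following two classical facts.

**Lemma 3** *Let $p>2$.*

*(a) (Davydov, 1968) If $U,U'\in L_p$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{cov}(U,U')|\le C\alpha^{1-2/p}\|U\|_p\|U'\|_p$ for an absolute constant $C$.*

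*(b) (Ibragimov, 1962) Let $\{W_t\}$ be strictly stationary and centred, with $\|W_0\|_p<\infty$ and strong mixing coefficients satisfying $\sum_t\alpha(t)^{1-2/p}<\infty$. Then the series for $\sigma^2$ in (1.3) converges absolutely and $T^{-1/2}\sum_{t=1}^TW_t\Rightarrow N(0,\sigma^2)$, where $N(0,0)$ is the point mass at zero.*
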